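\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{setup}{Setup}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\A{\mathcal A}
\def\cE{\mathcal E}
\def\sS{\mathsf S}
\def\sT{\mathsf T}
\def\OPT{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Sampling Threshold for the Oracle Property in\\ Gaussian Quadratic Measurements Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Least squares is the standard way to estimate a signal from noisy quadratic measurements, but its loss is nonconvex. We ask when an efficient method can match the global minimizer at every noise level. We consider $n$ Gaussian measurement matrices of order $p$ with $n/p\to\alpha>1$, and Gaussian noise, with the signal norm and the noise variance fixed and known. Let $\alpha_0=11.925\ldots$ be the largest root of $\alpha^3+12\alpha^2-288\alpha+32$. If $\alpha\geq\alpha_0$, a two-phase polynomial-time method attains the minimal loss and the error of the least squares estimator, up to any fixed accuracy, at every noise level. We give both limits explicitly. If $\alpha<\alpha_0$ and the noise exceeds an explicit level, the minimal loss is strictly smaller than the value that the method guarantees, and no stable (suitably Lipschitz) estimator improves on that value, even with knowledge of the true signal. The last assertion uses a hardness theorem of Montanari and Subag.

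\vspace{0.3cm}
\noindent{\bf Subject Classification}~ 90C26, 62J02, 82B44
\end{abstract}

\section{Introduction}
Phase retrieval, its fusion frame version and pure state tomography all ask for a vector to be recovered from the values of some quadratic forms \cite{WX}. With noise, their common form is the quadratic measurements regression model
\begin{equation}
b_i=\ip{x^*}{A_ix^*}+\varepsilon_i,\qquad i\in[n]:=\{1,\ldots,n\},\tag{QMR}\label{QMR}
\end{equation}
where the $A_i$ are known symmetric $p\times p$ matrices and $x^*\in\R^p$ is unknown. The natural estimator is
\begin{equation}\label{LSE}
\hat x\in\underset{x\in\R^p}{\rm argmin}~f(x):=\frac1{4n}\sum_{i=1}^n(\ip x{A_ix}-b_i)^2 .
\end{equation}
Fan, Sun, Yan and Zhou \cite{FSYZ} proposed a gradient regularized Newton method with an \emph{oracle property}: it performs as well as $\hat x$, although $f$ is nonconvex. Their result covers sub-Gaussian measurements. It requires $n/p$ to be large, and $n/(p\log n)$ to exceed a large multiple of the noise variance. Under these conditions $f$ is strongly convex near $\pm x^*$ and has no spurious local minimum.

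This paper asks how many measurements the oracle property needs when the noise is not small. We let $n/p$ converge and fix the noise level. We say that a method has the oracle property if, with probability tending to one, its loss and its error agree with those of $\hat x$ up to any prescribed constant. For Gaussian measurements the answer is governed by one algebraic number,
\begin{equation}\label{alpha0}
\alpha_0=11.925\ldots,\qquad\text{the largest root of}\quad \alpha^3+12\alpha^2-288\alpha+32 .
\end{equation}

\subsection{Related work}
{\bf (a) Theoretical analysis.} Benign landscape results for quadratic measurements and matrix sensing \cite{TDN,FSYZ,McRae} give sufficient sample sizes up to constant factors. For other nonconvex empirical risks, Montanari and Saeed \cite{MSa} obtained exact asymptotics when the landscape is topologically trivial. Montanari and Zhou \cite{MZ} studied algorithmic thresholds beyond that regime in multi-index models, and compared them with conjectured values of the optimum.

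Fyodorov \cite{Fyo} analyzed \eqref{QMR} by the non-rigorous replica method, with the estimator constrained to the sphere of radius $\|x^*\|$. He predicted a variational formula for the minimal loss, full replica symmetry breaking at large noise, and a correlation with the signal that vanishes with exponent $3/4$. Urbani \cite{Urb} derived such equations for a model without signal and solved them numerically. Related variational formulas were recently proved for perceptrons \cite{OAI,CM}. We use Fyodorov's formula as a tool and include a proof, which adapts the methods of \cite{Gue,ASS,Pan}.

{\bf (b) Algorithmic development.} Spectral initialization followed by gradient or Gauss--Newton steps recovers the signal from noiseless data once $n/p$ is large enough \cite{HGD,WCXY}. For spherical spin glasses, Subag \cite{Sub} introduced Hessian descent and showed that it is optimal under a concavity condition. El Alaoui, Montanari and Sellke \cite{EMS} described the value reached by message passing as a Parisi formula with one shape constraint removed. Both ideas guide our analysis.

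The closest work is that of Montanari and Subag \cite{MS1,MS2} on random equations on a sphere, with no planted signal. They gave a two-phase algorithm, computed the residual that it reaches, and proved that Lipschitz algorithms do no better. Our method has the same two phases. Their algorithm does not apply to \eqref{QMR} directly, because the spheres on which \eqref{QMR} reduces to their model are defined through $x^*$. Moreover, to decide the oracle property one must compare all these spheres and identify the true minimum.

\subsection{Contributions}
All results concern Gaussian measurements and noise, with $n/p\to\alpha>1$, $\|x^*\|=1$ and a fixed, known noise variance $\Delta>0$ (Setup \ref{setup}). The constants $e_*,\rho_*,\mu_*,\Delta_1$ are given explicitly in Section \ref{sec:const}.
\begin{itemize}
\item[I.] For $\alpha\geq\alpha_0$ and every $\Delta$, we prove that $\min f\to e_*/(4\alpha)$, $\|\hat x\|^2\to\rho_*$ and $\ip{\hat x}{x^*}^2\to\mu_*$ (Theorem \ref{thm:lse}). In this range $\hat x$ is correlated with $x^*$ exactly when $\Delta<2\alpha-1$, and the correlation vanishes with exponent $3/4$.
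\item[II.] For every $\alpha>1$ and every $\Delta$, we give a polynomial-time method whose loss is at most $e_*/(4\alpha)$ plus an arbitrarily small constant (Theorem \ref{thm:alg}). For $\alpha\geq\alpha_0$ it therefore has the oracle property at every noise level (Theorem \ref{thm:oracle}).
\item[III.] For $\alpha<\alpha_0$ and every $\Delta>\Delta_1$, the minimum of $f$ stays strictly below $e_*/(4\alpha)$. Using the hardness theorem of \cite{MS1,MS2}, we show that no stable estimator goes below $e_*/(4\alpha)$, so none has the oracle property there (Theorem \ref{thm:hard}). Stable means Lipschitz in the data with constant $O(p^{-1/2})$. We do not claim hardness for all polynomial-time algorithms.
\end{itemize}

\subsection{Paper outline}
Section \ref{sec:pre} fixes the model and solves a deterministic variational problem, from which $\alpha_0$ arises. Section \ref{sec:stat} connects that problem with \eqref{LSE}. Section \ref{sec:alg} presents the method and analyzes its two phases. Section \ref{sec:oracle} treats the oracle property on both sides of the threshold, and the last section concludes.

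\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $s\vee t:=\max\{s,t\}$. An event holds with high probability (w.h.p.) if its probability tends to one as $p\to\infty$. Limits of random quantities are in probability, and for vectors $o(1)$ refers to the norm. Constants $C$ do not depend on the dimension.

\subsection{A blanket assumption and its implications}
\begin{setup}\label{setup}
Let $A_i=(B_i+B_i^\top)/2$, where all entries of $B_1,\ldots,B_n$ are independent $\mathcal N(0,1)$. Let the $\varepsilon_i$ be independent $\mathcal N(0,\Delta)$, independent of the $B_i$. The signal is any deterministic unit vector, $\Delta>0$ is fixed, and $n/p\to\alpha\in(1,\infty)$.
\end{setup}
This setup is in force throughout. Entry variance $\sigma^2$, noise variance $\sigma_\varepsilon^2$ and a general signal reduce to it by scaling, with $\Delta=\sigma_\varepsilon^2/(\sigma^2\|x^*\|^4)$. Put $\bar b:=b/\sqrt p$ and
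\[
\A(x,z):=\frac{(\ip x{A_iz})_{i\in[n]}}{\sqrt p},\qquad \A^*(u):=\frac1{\sqrt p}\sum_iu_iA_i,\qquad \cE(x):=\|\A(x,x)-\bar b\|^2=\frac{4n}pf(x).
\]
A union bound over nets of three spheres shows that w.h.p.
\begin{equation}\label{bounded}
\|\bar b\|\leq C\qquad\text{and}\qquad\|\A(x,z)\|\leq C\|x\|\|z\|\quad\text{for all }x,z.
\end{equation}
On this event, $\cE$ and its derivatives are bounded on bounded sets, uniformly in $p$.

For $0\leq\mu\leq\rho$, the \emph{slice} $(\rho,\mu)$ is the sphere $\{x:\|x\|^2=\rho,\ \ip x{x^*}=\sqrt\mu\}$. On a slice the $n$ residuals are independent centered Gaussian fields with covariance $v_\mu(\ip x{x'})$, where
\begin{equation}\label{cov}
v_\mu(s):=s^2-2\mu+1+\Delta .
\end{equation}
Note that $v_\mu(s)\geq(1-\mu)^2+\Delta>0$ for $s\geq\mu$.

\subsection{The limiting constants}\label{sec:const}
Let $\bar y\in(0,1)$ solve $\alpha\bar y(1+\bar y)=2$, and put $\kappa:=\alpha(1-\bar y)^3/\bar y$. For $y\in[0,\bar y]$ define
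\begin{gather*}
P(y):=2-3\alpha y^2+\alpha y^3,\qquad \delta(y):=2\alpha-1-\alpha^2y^2(3-2y),\\
R(y):=\alpha\bar y\,\exp\int_y^{\bar y}\frac{3\alpha z(1-z)}{P(z)}\,dz .
\end{gather*}
These three functions are decreasing. We have $P(\bar y)=\alpha\bar y(1-\bar y)^2>0$ and $2(1-\alpha\bar y^2)=\alpha\bar y(1-\bar y)>0$. The two critical noise levels are
\[
\Delta_1:=\delta(\bar y),\qquad \Delta_2:=\delta(0)=2\alpha-1 .
\]
Since $1<\alpha\bar y\leq(\alpha+2)/3$, the function $\delta_0(\rho):=(\rho-1)(2\alpha+1-3\rho)$ increases on $[0,\alpha\bar y]$. Also $\delta_0(\alpha\bar y)=\Delta_1$, because $\delta_0(\alpha y)-\delta(y)=2\alpha(1-y)(\alpha y(1+y)-2)$. We distinguish low, moderate and high noise.
\begin{itemize}
\item[(L)] If $\Delta\leq\Delta_1$, let $w:=\big(\alpha-1-\sqrt{(\alpha-1)^2-3\Delta}\big)/3$, so that $\delta_0(1+w)=\Delta$. Set
\[\mu_*:=1-w^2,\qquad r:=\rho_*:=1+w,\qquad e_*:=2w(\alpha-1-w)^2.\]
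\item[(M)] If $\Delta_1<\Delta<\Delta_2$, let $y_*\in(0,\bar y)$ solve $\delta(y_*)=\Delta$. Set
\[\mu_*:=\alpha^2y_*^3,\qquad r:=\alpha y_*,\qquad\rho_*:=R(y_*),\qquad e_*:=\kappa\rho_*^2.\]
\item[(H)] If $\Delta\geq\Delta_2$, set
\[\mu_*:=r:=0,\qquad\rho_*:=R(0)\sqrt{(1+\Delta)/(2\alpha)},\qquad e_*:=\kappa\rho_*^2.\]
\end{itemize}
In all cases $r\leq\alpha\bar y<\alpha$, and $r<\rho_*$ in (M) and (H). Substitution shows that in (L) and (M)
\begin{equation}\label{fixed}
v_{\mu_*}(r)=2\alpha(1-\mu_*/r),\qquad r^3\leq\alpha\mu_*,\quad\text{with equality in (M)}.
\end{equation}

\subsection{Properties of a variational problem}
Fix $0\leq\mu\leq\rho$. Let $\mathcal M$ be the set of positive, non-increasing Lipschitz functions on $[0,\rho]$, and let $\mathcal C\subset\mathcal M$ consist of the concave ones. With $\chi\in\mathcal M$ we associate
\[
K(s):=1+\int_s^\rho\chi,\qquad D(s):=K(s)+s\chi(s),\qquad c(s):=\chi(s)/K(s),
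\]
so that $K'=-cK$ and $D'=s\chi'$. Define
\[
J(\chi;\rho,\mu):=\frac{\alpha v_\mu(\mu)}{D(\mu)}+2\int_\mu^\rho\Big(\frac{\alpha s}{D(s)}-\frac1{\chi(s)}\Big)ds,\qquad\OPT(\rho,\mu):=\sup_{\chi\in\mathcal C}J(\chi;\rho,\mu).
\]
Section \ref{sec:stat} shows that $\OPT(\rho,\mu)$ is the limit of the minimum of $\cE$ on the slice. For $s,e\geq0$ and $c>0$ let
\[
\ell(s,e,c):=\frac{2\alpha s}{1+sc}-\frac2c-ec,\qquad\Lambda(s,e):=\sup_{c>0}\ell(s,e,c).
\]
With $y=sc/(1+sc)$ we have
\begin{equation}\label{dl}
c^2\partial_c\ell=2(1-\alpha y^2)-ec^2 .
\end{equation}
The right side decreases in $c$. So for $e>0$, the function $\ell(s,e,\cdot)$ increases up to a unique maximizer and then decreases. We will also use that
\begin{equation}\label{eK}
e'(s)=\ell(s,e(s),c(s))\quad\Longrightarrow\quad(e/K)'=2(\alpha s/D-1/\chi).
\end{equation}
The first lemma solves $e'=\Lambda(s,e)$ explicitly and explains the number $\alpha_0$.

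\begin{lemma}\label{lem:profile}
Fix $\rho>0$. Define functions $\chi^\rho$ and $e^\rho$ of $s\in[0,\rho]$ through the parameter $y\in[0,\bar y]$ by
\[
s=\frac{\alpha\rho y}{R(y)},\qquad\chi^\rho=\frac{\alpha P(y)}{\kappa\rho R(y)},\qquad e^\rho=\frac{2\alpha^2\rho^2}{R(y)^2}(1-y)^2(1-\alpha y^2).
\]
\begin{itemize}
\item[i)] $\chi^\rho\in\mathcal M$ is strictly decreasing, with $D=\alpha^2P/(\kappa R^2)$, $K=(1-y)D$ and $\alpha\chi^\rho/D=R/\rho$.
\item[ii)] $(e^\rho)'=\Lambda(s,e^\rho)=\ell(s,e^\rho,\chi^\rho/K)$, and $e^\rho(\rho)=\kappa\rho^2$.
\item[iii)] If $\alpha\geq\alpha_0$, then $\chi^\rho$ is concave. If $\alpha<\alpha_0$, it is strictly convex near $s=\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Let $D$ denote the stated expression, and let dots denote derivatives in $y$. From $\dot R/R=-3\alpha y(1-y)/P$ we get
\begin{equation}\label{dots}
\frac{\dot s}s=\frac{2(1-\alpha y^3)}{yP},\qquad\frac{\dot\chi^\rho}{\chi^\rho}=-\frac{3\alpha y}P,\qquad\frac{\dot D}D=-\frac{3\alpha y^2}P .
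\end{equation}
So $y\mapsto s$ is an increasing diffeomorphism onto $[0,\rho]$. Since $s\chi^\rho=yD$, we have $\dot D=s\dot\chi^\rho$. At $y=\bar y$ we have $D=1/(1-\bar y)=1+\rho\chi^\rho$. These two facts identify $D$, and the other formulas follow.

ii) Here $c=y/(s(1-y))$, so $y=sc/(1+sc)$ and $e^\rho c^2=2(1-\alpha y^2)$. By \eqref{dl}, $c$ is the maximizer. Write $e^\rho=s^2\eta(y)$ with $\eta=2(1-y)^2(y^{-2}-\alpha)$. Then $\eta(\bar y)=\kappa$ and $\dot\eta=-4(1-y)(1-\alpha y^3)/y^3$. By \eqref{dots},
\[
(e^\rho)'=2s\eta-\frac{2s(1-y)P}{y^2}=\frac{2s(1-y)}y\big(\alpha y(1+y)-2\big)=\ell(s,e^\rho,c).
\]

iii) By \eqref{dots},
\[
-\frac{d\chi^\rho}{ds}=\frac{3\alpha}{2\kappa\rho^2}\cdot\frac{yP(y)}{1-\alpha y^3},\qquad
\frac d{dy}\,\frac{yP(y)}{1-\alpha y^3}=\frac{2-9\alpha y^2+8\alpha y^3-\alpha^2y^6}{(1-\alpha y^3)^2}.
\]
The last numerator decreases on $[0,3/4]$. At $y=\bar y$ it equals
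\[2(1-\bar y)(1-6\bar y-6\bar y^2+2\bar y^3)/(1+\bar y)^2.\]
The cubic factor decreases on $[0,1]$ and vanishes at $y_0=0.1463\ldots$. Hence $\chi^\rho$ is concave if $\bar y\leq y_0$, and strictly convex near $\rho$ otherwise. Now $\bar y$ decreases in $\alpha$. Reducing the cubic by $\bar y^2=2/\alpha-\bar y$ shows that it vanishes when $\bar y=(16-\alpha)/(2\alpha+4)$. Inserting this into $\alpha\bar y(1+\bar y)=2$ gives the polynomial in \eqref{alpha0}, whose only root above $1$ is $\alpha_0$.
\end{proof}

We next bound $J$ from above. The function $2s^2(s-\mu)-\mu v_\mu(s)$ increases on $[\mu,\infty)$ and has a unique zero $s_\mu$ there. Define the continuous function $U_\mu$ by
\begin{equation}\label{U}
U_\mu(s):=\Big(\sqrt{\alpha v_\mu(s)}-\sqrt{2s(s-\mu)}\Big)^2\ \text{ on }[\mu,s_\mu],\qquad U_\mu'=\Lambda(s,U_\mu)\ \text{ on }[s_\mu,\infty).
\end{equation}
It is positive, because $2s(s-\mu)\leq v_\mu(s)$ on $[\mu,s_\mu]$ and $\Lambda(s,0)=2s(\sqrt\alpha-1)^2>0$ for $s>0$.

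\begin{lemma}\label{lem:upper}
\begin{itemize}
\item[i)] For every $\chi\in\mathcal M$,
\[
U_\mu(\rho)-J(\chi;\rho,\mu)\geq\int_{\min\{s_\mu,\rho\}}^\rho\frac{\Lambda(s,U_\mu)-\ell(s,U_\mu,c)}{K}\,ds\geq0 .
\]
\item[ii)] $U_{\mu_*}(r)=\alpha v_{\mu_*}(r)(1-r/\alpha)^2$ and $U_{\mu_*}(\rho_*)=e_*$. In {\rm(M)} and {\rm(H)}, $s_{\mu_*}=r$ and $U_{\mu_*}=e^{\rho_*}$ on $[r,\rho_*]$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Write $v=v_\mu$, $U=U_\mu$ and $W(s,c):=\alpha v(s)/(1+sc)-2(s-\mu)/c$. Let $e$ solve $e'=\ell(s,e,c(s))$ with $e(\mu)=W(\mu,c(\mu))$. By \eqref{eK}, $J=e(\rho)$.

We first show that $e\leq U$ for $s\leq s_\mu$. This is clear if $\mu=0$. Otherwise, direct differentiation gives
\[
\partial_sW+c^2\partial_cW=\ell(s,W,c),\qquad c^2\partial_cW=2(s-\mu)-\alpha vy^2/s .
\]
So for $\mu<s\leq s_\mu$, $W(s,\cdot)$ increases up to a point $\hat c(s)$ and then decreases. At that point
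\[
\alpha y^2=2s(s-\mu)/v,\qquad W=\alpha v(1-y)^2=U,\qquad U\hat c^2=2(s-\mu)/s .
\]
Put $V(s):=W(s,c(s)\vee\hat c(s))$, with $\hat c(\mu)=0$. Since $\chi$ is non-increasing, $c'\leq c^2$. Where $c\geq\hat c$ we have $\partial_cW\leq0$, so $V'\geq\ell(s,V,c)$. Where $c<\hat c$ we have $V=U$ and $V'=\ell(s,U,\hat c)$. At $\hat c$, the expression \eqref{dl} equals $2\mu/s-4s(s-\mu)/v\geq0$, so again $V'\geq\ell(s,V,c)$. As $V(\mu)=e(\mu)$, we obtain $e\leq V\leq U$.

For $s\geq s_\mu$ we have $((U-e)/K)'=(\Lambda(s,U)-\ell(s,U,c))/K$. Integrating and using $K(\rho)=1$ proves i).

ii) In (L) and (M), \eqref{fixed} gives $2r(r-\mu_*)=r^2v_{\mu_*}(r)/\alpha$ and $r\leq s_{\mu_*}$, with equality in (M). This yields the formula for $U_{\mu_*}(r)$, which is trivial in (H). In (L) we have $v_{\mu_*}(r)=2\alpha w$, so the formula gives $e_*$. In (M) and (H) it gives $e^{\rho_*}(r)$, where $r$ has parameter $y_*$ and $0$, respectively. The claim follows from Lemma \ref{lem:profile} ii) and uniqueness for the differential equation.
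\end{proof}

The next lemma compares all slices at once. For each radius it finds one trial function that works for every overlap.

\begin{lemma}\label{lem:lower}
For all $0\leq\mu\leq\rho$ there is $\chi\in\mathcal M$ with $J(\chi;\rho,\mu)\geq e_*$. In particular $U_\mu(\rho)\geq e_*$. If $\alpha\geq\alpha_0$, then $\OPT(\rho,\mu)\geq e_*$, with equality exactly at $(\rho_*,\mu_*)$.
\end{lemma}
\begin{proof}
With all functions evaluated at $s=\mu$, we have almost everywhere
\begin{equation}\label{dmu}
\partial_\mu J=\frac2\chi-\frac{2\alpha}D-\frac{\alpha v_\mu(\mu)\,\mu\chi'}{D^2}.
\end{equation}
Moreover $(\chi/D)'=K\chi'/D^2\leq0$. So if $\alpha\chi(0)\leq D(0)$, then $J$ is non-decreasing in $\mu$. For each $\rho$ we choose such a $\chi$ and compute $B(\rho):=J(\chi;\rho,0)$.

(a) If $\rho\leq\alpha\bar y$, take $\chi\equiv1/(\alpha-\rho)$. Then $D=\alpha\chi$,
\[B(\rho)=(\alpha-\rho)\big((1-\rho)^2+\Delta\big),\qquad B'(\rho)=\delta_0(\rho)-\Delta.\]

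(b) If $\rho=R(y)$ with $y\in[0,\bar y]$, take $\chi(s)=\chi^\rho(s\vee\alpha y)$. The point $s=\alpha y$ has parameter $y$. On $[0,\alpha y]$ both $\chi$ and $D$ are constant and $D=\alpha\chi$, so $J$ is constant in $\mu$ there. Evaluate it at $\mu=\alpha y$, using \eqref{eK} and Lemma \ref{lem:profile}. With $D=\alpha^2P(y)/(\kappa R(y)^2)$ this gives
\[
B=\kappa\rho^2+\frac\alpha D\Big[(1-\alpha y)^2+\Delta-2\alpha(1-y)(1-\alpha y^2)\Big]=\kappa R(y)^2+\frac\alpha D\big(\Delta-\delta(y)\big).
\]
The derivative of $\kappa R^2$ in $y$ is $-6\alpha^3y(1-y)/D=\alpha\dot\delta/D$. Hence $\dot B=-\alpha\dot D(\Delta-\delta(y))/D^2$. Since $D$ and $R$ decrease, $B'(\rho)$ has the sign of $\delta(y)-\Delta$.

(c) If $\rho\geq R(0)$, take $\chi=\chi^\rho$. Then $\alpha\chi(0)/D(0)=R(0)/\rho\leq1$. The ratio $e^\rho/K$ equals $\kappa\rho^2$ at both ends of $[0,\rho]$, so the integral in $J$ vanishes. Thus $B(\rho)=\kappa R(0)^2(1+\Delta)/(2\alpha)$ is constant.

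The choices agree at the two junctions. As $\rho$ runs through $[0,R(0)]$, the quantity $\delta_0(\rho)$, followed by $\delta(y)$, increases from a negative value to $\Delta_2$. So $B$ has the unique minimizer $\rho_*$ if $\Delta<\Delta_2$, and its set of minimizers is $[R(0),\infty)$ otherwise. In each case the minimum is $e_*$. This proves the first claim, and Lemma \ref{lem:upper} gives the second.

Now let $\alpha\geq\alpha_0$. All the chosen functions are concave, so $\OPT\geq e_*$. By Lemma \ref{lem:upper}, equality holds at $(\rho_*,\mu_*)$. It remains to show that it holds at no more than one point. If $\OPT(\rho,\mu)=e_*$, then $\rho$ minimizes $B$. By \eqref{dmu}, $\mu$ lies in the initial interval on which $\chi$ is constant; in (c) this means $\mu=0$. Also $\chi$ maximizes $J$ over $\mathcal C$, so the derivative of $J(\chi+t;\rho,\mu)$ at $t=0$ vanishes:
\begin{equation}\label{stat}
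-\frac{\alpha\rho v_\mu(\mu)}{D(\mu)^2}+2\int_\mu^\rho\Big(\frac1{\chi^2}-\frac{\alpha\rho s}{D^2}\Big)ds=0 .
\end{equation}
If $\Delta<\Delta_2$, then $\rho=\rho_*$, and on the initial interval the left side has $\mu$-derivative $2\alpha(\rho_*-\alpha)/D^2$. This is nonzero, since $\bar y<0.15$ and $P\geq P(\bar y)$ give $\rho_*\leq R(0)\leq2\exp(3\bar y/(2(1-\bar y)^2))<\alpha$. So $\mu$ is unique. If $\Delta\geq\Delta_2$, then $\mu=0$ and by scaling \eqref{stat} reads $-a_1\rho+a_2\rho^3=0$, with $a_1>0$ and $a_2$ independent of $\rho$. So $\rho$ is unique.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\alpha<\alpha_0$ and $\Delta>\Delta_1$, then $\OPT(\rho_*,\mu_*)<e_*$.
\end{lemma}
\begin{proof}
Otherwise, by Lemma \ref{lem:upper}, there are $\chi_j\in\mathcal C$ with $J(\chi_j;\rho_*,\mu_*)\to e_*$. Let $K_j,c_j$ belong to $\chi_j$, and let $K_*,c_*$ belong to $\chi^{\rho_*}$. On $[r,\rho_*]$ we have $U_{\mu_*}=e^{\rho_*}>0$. The function $\ell(s,e^{\rho_*},\cdot)$ has the unique maximizer $c_*(s)$, tends to $-\infty$ at $0$, and decreases linearly at infinity. So for each $\epsilon>0$ there is $\eta>0$ such that $\Lambda-\ell\geq\eta(|c-c_*(s)|-\epsilon)$ for all $c>0$ and $s\in[r,\rho_*]$. Lemma \ref{lem:upper} i) then gives
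\[\int_r^{\rho_*}|c_j-c_*|/K_j\,ds\to0.\]
Since $(1/K_j)'=c_*/K_j+(c_j-c_*)/K_j$ and $K_j(\rho_*)=1$, Gronwall's inequality shows that $1/K_j\to1/K_*$ uniformly on $[r,\rho_*]$. Hence $\chi_j=c_jK_j\to\chi^{\rho_*}$ in $L^1[r,\rho_*]$. So $\chi^{\rho_*}$ is concave on that interval, contrary to Lemma \ref{lem:profile} iii).
\end{proof}

\section{Asymptotic Statistical Analysis}\label{sec:stat}
In this section we identify the minimum of $\cE$ on each slice and then determine the error of $\hat x$.

\subsection{The minimal residual on a sphere}
Let $\xi$ be a nonconstant polynomial with nonnegative coefficients. Let $F,F_1,F_2,\ldots$ be independent centered Gaussian fields on the unit sphere of $\R^N$, with covariance $\xi(\ip x{x'})$. The following is the formula predicted in \cite{Fyo}.

\begin{prop}\label{prop:cs}
If $n/N\to\alpha$, then
\[
\frac1N\min_{\|x\|=1}\sum_{i=1}^nF_i(x)^2\ \to\ \sup_\chi\Big\{\frac{\alpha\xi(0)}{D(0)}+\int_0^1\Big(\frac{\alpha\xi'}{D}-\frac1\chi\Big)ds\Big\},\qquad D(s):=1+\xi'(s)\chi(s)+\int_s^1\xi''\chi ,
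\]
where $\chi$ ranges over the positive, non-increasing, concave Lipschitz functions on $[0,1]$.
\end{prop}

We first work at inverse temperature $\beta>0$. For a probability measure $\zeta$ on $[0,1]$ with quantile function $q$, put
\begin{align*}
\chi_\zeta(s)&:=\int_0^1\big(1-s\vee q(u)\big)du,&\sS(\zeta)&:=\frac12\int_0^1\Big(\frac1{\chi_\zeta(s)}-\frac1{1-s}\Big)ds,\\
D_\zeta(s)&:=1+\beta\int_0^1\big(\xi(1)-\xi(s\vee q(u))\big)du,&\sT(\zeta)&:=\frac\beta2\Big[\frac{\xi(0)}{D_\zeta(0)}+\int_0^1\frac{\xi'(s)}{D_\zeta(s)}ds\Big].
\end{align*}
The functional $\sT$ is weakly continuous and convex in $\zeta$. We use three standard facts.
\begin{itemize}
\item[(F1)] Let $0=u_0<u_1<\cdots<u_{k+1}=1$, and let $(\pi_\gamma)_{\gamma\in\mathbb N^k}$ be the Ruelle cascade with parameters $u_1,\ldots,u_k$. Attach independent variables to the vertices of the tree, identically distributed at each depth, and let $X_\gamma$ be a fixed function $X$ of those on the path to $\gamma$. Put $X_k=X$ and $X_{l-1}=u_l^{-1}\log\E_le^{u_lX_l}$, where $\E_l$ integrates depth $l$. When these are finite, $\E\log\sum_\gamma\pi_\gamma e^{X_\gamma}=\E X_0$. For two samples from the weights proportional to $\pi_\gamma e^{X_\gamma}$, the depth $\gamma\wedge\gamma'$ of their last common ancestor equals $l$ with average probability $u_{l+1}-u_l$. See \cite[Chapter 2]{Pan} and \cite{PT}.
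\item[(F2)] Let $H^a:=N^{3/8}\sum_{j\geq1}2^{-j}a_jg_j$, where the $g_j$ are independent Gaussian fields with covariances $\ip x{x'}^j$. Let $H$ be an independent field, and let $G=Z^{-1}e^{H+H^a}\sigma$ be the Gibbs measure, where $\sigma$ is the uniform probability measure. Suppose that $\E|\log Z-\E\log Z|=O(\sqrt N)$ uniformly over $a\in[0,3]^{\mathbb N}$. Then the error in each Ghirlanda--Guerra identity tends to zero on average over independent $a_j$ uniform on $[1,2]$. This is \cite[Theorem 3.2]{Pan}, whose proof uses only that the self-overlap is $1$.
\item[(F3)] A limiting overlap array that satisfies these identities is nonnegative. The law of its off-diagonal part is determined by the law $\zeta$ of one overlap, and is the weak limit of the laws generated by cascades whose overlap laws tend to $\zeta$ \cite[Theorems 2.13--2.17]{Pan}.
\end{itemize}
Let $Y_\gamma$ be centered Gaussian with covariance $h_{\gamma\wedge\gamma'}$, where $0\leq h_0\leq\cdots\leq h_k$. Let $d_{l-1}=d_l+u_l(h_l-h_{l-1})$, and suppose that $d_0,\ldots,d_k$ are all positive or all negative. Each step in (F1) is then a Gaussian integral, and
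\begin{equation}\label{cascade}
\E\log\sum_\gamma\pi_\gamma e^{-Y_\gamma^2/(2d_k)}=-\frac{h_0}{2d_0}-\sum_{l=1}^k\frac1{2u_l}\log\frac{d_{l-1}}{d_l}.
\end{equation}

\begin{lemma}\label{lem:cavity}
In the setting of {\rm(F2)}, let $\zeta_a$ be the law of $\ip x{x'}\vee0$ under $\E G^{\otimes2}$ for fixed $a$. If $F$ is independent of $G$, then
\[\E_a\big|\E\log G(e^{-\beta F^2/2})+\sT(\zeta_a)\big|\to0.\]
\end{lemma}
\begin{proof}
The quantity inside $\E_a$ is bounded. If the claim fails, (F2) gives a subsequence and choices of $a$ along which it stays away from zero, all the identities hold in the limit, and the overlap array converges in law. Let $\zeta$ be the limiting overlap law.

The variable $X:=G(e^{-\beta F^2/2})$ lies in $(0,1]$, and $\E\log^2X\leq C$ by Jensen's inequality. So $\E\log X$ is approximated, uniformly in $G$, by the partial sums of $-\sum_j\E(1-X)^j/j$. Each moment $\E X^j$ is the mean of $\det(I+\beta(\xi(\ip{x^l}{x^{l'}}))_{l,l'\leq j})^{-1/2}$, a continuous function of the overlaps. By (F3) and the continuity of $\sT$, it suffices to evaluate the limit for a cascade with overlap values $q_0\leq\cdots\leq q_k$. There $F$ becomes $Y_\gamma$ with $h_l=\xi(q_l)$, plus an independent Gaussian of variance $\xi(1)-\xi(q_k)$ that is averaged inside $G$. This average contributes $-\frac12\log D_\zeta(q_k)$ and leaves \eqref{cascade} with $d_l=D_\zeta(q_l)/\beta$. Since $D_\zeta'=-\beta u_l\xi'$ on $(q_{l-1},q_l)$, the total is $-\sT(\zeta)$, a contradiction.
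\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cs}]
We first prove that
\begin{equation}\label{free}
\frac1N\E\log\int e^{-\frac\beta2\sum_{i\leq n}F_i^2}d\sigma\ \to\ \inf_\zeta\{\sS(\zeta)-\alpha\sT(\zeta)\}.
\end{equation}
One more equation changes $\E\log Z$ by at most $\beta\xi(1)/2$. So we may take a Poisson number $M$ of equations, and also add $H^a$, at a cost $o(N)$. The Gibbs average of $\sum_iF_i^2$ is non-increasing in $\beta$, so for given $M$
\begin{equation}\label{energy}
\E\,G\Big(\sum_{i\leq M}F_i^2\Big)\leq M\xi(1).
\end{equation}
With the Gaussian Poincar\'e inequality and the bound on the effect of one equation, this verifies the hypothesis of (F2) for every model below. In Step 1 it does so for fixed weights $\pi$, uniformly in $\pi$ and $t$. Expectations now include $a$.

{\it Step 1: upper bound.} Approximating a quantile function from below does not increase $\sS$. So it suffices to treat $\zeta^0$ whose quantile function $q^0<1$ is constant on the intervals $[u_l,u_{l+1})$. The maps $q\mapsto\xi(s\vee q)$ and $D\mapsto1/D$ are convex. Their tangent inequalities give, for every $\zeta$,
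\begin{equation}\label{tangent}
\alpha\sT(\zeta)\geq\alpha\sT(\zeta^0)+\frac12\int_0^1h\,(q-q^0)\,du,\qquad
h:=\alpha\beta^2\xi'(q^0)\Big[\frac{\xi(0)}{D_{\zeta^0}(0)^2}+\int_0^{q^0}\frac{\xi'}{D_{\zeta^0}^2}\Big].
\end{equation}
The function $h$ is a step function with values $0\leq h_0\leq\cdots\leq h_k$. Let $Y_\gamma\in\R^N$ have independent coordinates with covariance $h_{\gamma\wedge\gamma'}$, let $M_t$ be Poisson with mean $t\alpha N$, and set
\[
\Phi(t):=\frac1N\E\log\sum_\gamma\pi_\gamma\int\exp\Big(-\frac\beta2\sum_{i\leq M_t}F_i(x)^2+\sqrt{N(1-t)}\,\ip{Y_\gamma}x+H^a(x)\Big)d\sigma .
\]
Differentiating the Poisson weights and integrating by parts in $Y$, we get
\[
\Phi'(t)=\alpha\E\log G(e^{-\beta F^2/2})-\tfrac12h_k+\tfrac12\E G^{\otimes2}\big(h_{\gamma\wedge\gamma'}\ip x{x'}\big).
\]
Let $\zeta$ be the fully averaged law of $\ip x{x'}\vee0$, with quantile function $q$. By Lemma \ref{lem:cavity} for fixed $\pi$ and the convexity of $\sT$ in $\zeta$, the first term is at most $-\alpha\sT(\zeta)+o(1)$. By (F1), $h_{\gamma\wedge\gamma'}$ has quantile function $h$, so the rearrangement inequality bounds the last term by $\frac12\int hq$. With \eqref{tangent},
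\[\Phi(1)\leq\Phi(0)-\alpha\sT(\zeta^0)-\tfrac12\Big(h_k-\int hq^0\Big)+o(1).\]

It remains to bound $\Phi(0)$. For $\theta>0$,
\[\int e^{\sqrt N\ip Yx}d\sigma\leq\exp\Big(\frac{\|Y\|^2}{2\theta}+\frac N2(\theta-1-\log\theta)+o(N)\Big).\]
To see this, restrict $\E e^{\ip Yg}$, with $g\sim\mathcal N(0,I/\theta)$, to $\sqrt N\leq\|g\|\leq\sqrt N+1$, and use that spherical means increase with the radius. For $\theta_0>0$ define
\[
\theta_l:=\theta_{l-1}+u_l(h_l-h_{l-1}),\qquad\tilde q_0:=\frac{h_0}{\theta_0^2},\qquad\tilde q_l:=\tilde q_{l-1}+\frac{h_l-h_{l-1}}{\theta_l\theta_{l-1}}.
\]
The quantity $\tilde q_k+1/\theta_k$ is at least $1/\theta_0$ and tends to zero as $\theta_0\to\infty$. Choose $\theta_0$ so that it equals $1$. Let $\tilde\zeta$ have quantile function $\tilde q_l$ on $[u_l,u_{l+1})$. Then $\chi_{\tilde\zeta}(\tilde q_l)=1/\theta_l$ and $h_l=\int_0^{\tilde q_l}\chi_{\tilde\zeta}^{-2}$. The recursion in (F1) is additive over independent coordinates. Taking $\theta=\theta_k$, and $d_l=-\theta_l$ in \eqref{cascade}, we find
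\[\Phi(0)\leq\sS(\tilde\zeta)+\tfrac12(\theta_k-1)+o(1).\]
The increment of $\theta_l\tilde q_l-h_l/\theta_l$ from $l-1$ to $l$ is $u_l(h_l\tilde q_l-h_{l-1}\tilde q_{l-1})$, and its value at $l=0$ is zero. Summation by parts therefore gives $\theta_k-1=h_k-\int h\tilde q$. Finally, the argument for \eqref{tangent} gives $\sS(\zeta^0)\geq\sS(\tilde\zeta)+\frac12\int h(q^0-\tilde q)$. Together these yield $\Phi(1)\leq\sS(\zeta^0)-\alpha\sT(\zeta^0)+o(1)$.

{\it Step 2: lower bound.} Let $\Phi_N(\nu):=\E\log Z$ for the perturbed model in dimension $N$ with a Poisson$(\nu)$ number of equations. Let $G$ and $\zeta_a$ refer to $\nu=\alpha(N-1)$. The Poisson laws with means in $[\nu,\nu+\alpha]$ are within $o(1)$ in total variation. So by Lemma \ref{lem:cavity},
\begin{equation}\label{incr}
\Phi_N(\alpha N)-\Phi_N(\nu)=-\alpha\E_a\sT(\zeta_a)+o(1).
\end{equation}
To remove one dimension we add a linear equation. Let $g\sim\mathcal N(0,I)$ be independent. Lemma \ref{lem:cavity}, applied to the field $\ip gx$ at inverse temperature $1/\epsilon$, gives
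\begin{equation}\label{linear}
\E\log G\big(e^{-\ip gx^2/(2\epsilon)}\big)=-\frac12\E_a\int_0^1\frac{ds}{\epsilon+\chi_{\zeta_a}(s)}+o(1).
\end{equation}
Let $Z(z)$ be the partition function for the uniform probability measure on $\{\ip gx=z\|g\|\}$. On this sphere the fields $F_i$ have the same variance as in dimension $N-1$, and their covariance differs by $O(z^2)$. The covariance of $H^a$ differs by $O(N^{3/4}z^2)+o(1)$. Gaussian interpolation and \eqref{energy} give $\E\log Z(z)\geq\Phi_{N-1}(\nu)-CNz^2-o(1)$.

Under $\sigma$, the variable $\sqrt Nz$ is asymptotically standard normal. So the weight $e^{-\|g\|^2z^2/(2\epsilon)}$ has total mass $(1+1/\epsilon)^{-1/2}+o(1)$, and after normalization it gives $Nz^2$ a mean of at most $\epsilon+o(1)$. By Jensen's inequality in $z$, the left side of \eqref{linear} is at least
\[\Phi_{N-1}(\nu)-\Phi_N(\nu)-\tfrac12\log(1+1/\epsilon)-C\epsilon-o(1).\]
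Combining this with \eqref{incr}, we get
\[
\Phi_N(\alpha N)-\Phi_{N-1}(\alpha(N-1))\geq\inf_\zeta\{\sS_\epsilon-\alpha\sT\}-C\epsilon-o(1),
\]
where $\sS_\epsilon(\zeta):=\frac12\int_0^1\big(\frac1{\epsilon+\chi_\zeta(s)}-\frac1{\epsilon+1-s}\big)ds$. Average over $N$ and let $\epsilon\downarrow0$. The continuous functionals $\sS_\epsilon$ increase to $\sS$ on a compact space, so the infima converge. This proves \eqref{free}.

{\it Step 3: zero temperature.} As in \eqref{bounded}, the Lipschitz constant of $\sum_iF_i^2$ has mean $O(N)$. Integrating over a cap of radius $1/\beta$ shows that $-2/\beta$ times the left side of \eqref{free} is within $O(\beta^{-1}\log\beta)$ of $N^{-1}\E\min\sum_iF_i^2$. This minimum concentrates, since its square root is a $\sqrt{\xi(1)}$-Lipschitz function of the Gaussian coefficients. It remains to show that $\sup_\zeta\frac2\beta(\alpha\sT-\sS)$ tends to the stated supremum.

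Given $\zeta$, take $\chi=\beta\chi_\zeta+\beta^{-1/2}$. Then $D=D_\zeta+\xi'(1)\beta^{-1/2}$. Splitting the integral at $1-1/\beta$ gives $\int_0^11/\chi\leq2\sS(\zeta)/\beta+\beta^{-1}\log\beta+\beta^{-1/2}$. This proves one inequality. Conversely, given $\chi$ and large $\beta$, let $\zeta$ have distribution function $-\chi'/\beta$ below $1-\chi(1)/\beta$ and $1$ from that point on. Below that point $\beta\chi_\zeta=\chi+O(1/\beta)$ and $D_\zeta=D+O(1/\beta)$, and above it the integrand of $\sS$ vanishes. This proves the other.
\end{proof}

\subsection{The least squares estimator}
\begin{lemma}\label{lem:slice}
The minimum of $\cE$ on the slice $(\rho,\mu)$ converges to $\OPT(\rho,\mu)$, uniformly on bounded sets, and $\OPT$ is continuous. Moreover, there is $C$ such that w.h.p. $\cE(x)>e_*+1$ whenever $\|x\|\geq C$.
\end{lemma}
\begin{proof}
For $\mu<\rho$, apply Proposition \ref{prop:cs} with $N=p-1$ and $\xi(t)=v_\mu(\mu+(\rho-\mu)t)$. Substituting $s=\mu+(\rho-\mu)t$ and writing the trial function as $\chi(s)/(2(\rho-\mu))$ turns the functional into $J$. Here $\chi$ is extended to $[0,\mu]$ as a constant. For $\mu=\rho$ use the law of large numbers. On the event \eqref{bounded}, the slice minima are locally Lipschitz in $(\sqrt\mu,\sqrt{\rho-\mu})$, uniformly in $p$. This gives uniformity and continuity.

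Next take $\xi(t)=t^2$ and $\chi(t)=1+\tau(1-t)$ in Proposition \ref{prop:cs}. The functional equals $[\alpha\log(1+\tau/3)-\log(1+\tau)]/\tau$, which is positive for large $\tau$ because $\alpha>1$. So w.h.p. $\|\A(x,x)\|\geq\|x\|^2/C$ for all $x$, and the last claim follows.
\end{proof}

\begin{theorem}[Exact error]\label{thm:lse}
Under Setup \ref{setup} with $\alpha\geq\alpha_0$, we have $\min f\to e_*/(4\alpha)$. For every $\epsilon>0$ there is $\eta>0$ such that w.h.p. every $x$ with $f(x)\leq\min f+\eta$ satisfies
\[\big|\|x\|^2-\rho_*\big|+\big|\ip x{x^*}^2-\mu_*\big|\leq\epsilon.\]
In particular,
\[\min\{\|\hat x-x^*\|^2,\|\hat x+x^*\|^2\}\ \to\ 1+\rho_*-2\sqrt{\mu_*}.\]
\end{theorem}
\begin{proof}
The function $f$ is even, so by Lemma \ref{lem:slice} it suffices to consider a compact set of slices. On it the slice minima converge uniformly to the continuous function $\OPT$. By Lemma \ref{lem:lower}, this function has the unique minimizer $(\rho_*,\mu_*)$ and minimum $e_*$.
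\end{proof}

\begin{remark}
We have $\mu_*>0$ exactly when $\Delta<2\alpha-1$. As $\Delta\uparrow\Delta_2$, case {\rm(M)} gives $\sqrt{\mu_*}\sim\alpha^{-1/2}((\Delta_2-\Delta)/3)^{3/4}$. This is the exponent predicted in \cite{Fyo} for the estimator constrained to a sphere.
\end{remark}

\section{A Two-Phase Method}\label{sec:alg}
\subsection{Algorithmic framework}
Algorithm \ref{alg} follows the two pieces of $U_{\mu_*}$ in \eqref{U}. Phase I runs normalized message passing on the sphere $\|x\|^2=r$, starting from the spectral estimate. Phase II enlarges the radius along directions of least curvature, as in \cite{Sub,MS1}. Phase II is idle in case (L), and Phase I is skipped in case (H).

\begin{algorithm}[ht]
\DontPrintSemicolon
Choose integers $T_1,T_2\geq1$. Compute $r$ and $\rho_*$ from $\alpha$ and $\Delta$.\;
\emph{(Phase I $-$ message passing)}\;
If $r=0$, set $z^0=0$ and go to Phase II. Otherwise let $x^0=x^{-1}$ be an eigenvector of $\A^*(\bar b)$ for its largest eigenvalue, with norm $\sqrt r$. Set $u^{-1}=\bar b$ and $\lambda_0=1/\alpha$.\;
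\For{$t=0,\ldots,T_1-1$}{
$u^t=\bar b-\A(x^t,x^t)+\lambda_t\ip{x^t}{x^{t-1}}u^{t-1}$\;
$\tilde x^{t+1}=\A^*(u^t)x^t+\alpha rx^t-\frac12\lambda_t\ip{u^t}{u^{t-1}}x^{t-1}$\;
$\lambda_{t+1}=\sqrt r/\|\tilde x^{t+1}\|$ and $x^{t+1}=\lambda_{t+1}\tilde x^{t+1}$\;}
Set $z^0=x^{T_1}$.\;
\emph{(Phase II $-$ Hessian descent)}\;
Set $\tau=(\rho_*-r)/T_2$.\;
\For{$k=0,\ldots,T_2-1$}{
Let $d^k$ minimize $\ip d{\nabla^2f(z^k)d}$ over unit vectors $d\perp z^k$, with $\ip{\nabla f(z^k)}{d^k}\leq0$.\;
$z^{k+1}=z^k+\sqrt\tau\,d^k$\;}
Return $\bar x=z^{T_2}$.
\caption{Message passing followed by Hessian descent}\label{alg}
\end{algorithm}

Each step needs $O(np^2)$ arithmetic operations and at most one extreme eigenvector.

\subsection{Convergence analysis}
\subsubsection{Convergence analysis for Phase I}
The spectral start depends on the data. Following an idea of \cite{MV}, we approximate it by an auxiliary iteration that starts from the signal. Fix $T_0$ and put $x^{-T_0}=\sqrt r\,x^*$ and $\lambda_{-T_0}=0$. For $-T_0\leq t<0$, use the recursion of Phase I with $u^t:=\bar b$ and without the term $\alpha rx^t$. For $t\geq0$ use it unchanged. Write
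\[m_t:=\ip{x^t}{x^*},\qquad\iota_t:=1\text{ for }t\geq0,\qquad\iota_t:=0\text{ for }t<0.\]

\begin{lemma}\label{lem:se}
Let $r>0$. For fixed $s,t\geq-T_0$, the auxiliary iteration satisfies, up to $o(1)$,
\begin{align*}
m_{t+1}&=\alpha\lambda_{t+1}m_t,\\
\ip{\tilde x^{s+1}}{\tilde x^{t+1}}&=\alpha^2m_sm_t+\tfrac12\ip{u^s}{u^t}\ip{x^s}{x^t},\\
\ip{u^s}{u^t}&=\alpha\big(1+\Delta-\iota_sm_s^2-\iota_tm_t^2+\iota_s\iota_t\ip{x^s}{x^t}^2\big).
\end{align*}
\end{lemma}
\begin{proof}
We use the conditioning method of \cite{Bol}. Condition on the noise. The tensor $\mathbf A:=p^{-1/2}(A_i)_i$ is an isotropic Gaussian vector, with variance $1/p$ in each direction. The iteration reads it through successive queries $\Phi_j^\top\mathbf A$ of two kinds:
\[
\A(x_j,x_j),\ \text{ where }\Phi_jg=g\otimes x_jx_j^\top;\qquad\A^*(u_j)x_j,\ \text{ where }\Phi_jg=u_j\otimes\tfrac12(x_jg^\top+gx_j^\top).
\]
The first query is $\A(x^*,x^*)$. We have $\Phi_j^\top\Phi_ig=\Gamma_{ji}g+L_{ji}g$, with the following values.
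\[
\begin{array}{c|c|c}
\text{kinds of }j,i&\Gamma_{ji}&L_{ji}g\\\hline
1,1&\ip{x_j}{x_i}^2&0\\
1,2&0&\ip{x_j}{x_i}\ip{x_j}g\,u_i\\
2,1&0&\ip{x_j}{x_i}\ip{u_j}g\,x_i\\
2,2&\frac12\ip{u_j}{u_i}\ip{x_j}{x_i}&\frac12\ip{u_j}{u_i}\ip{x_j}g\,x_i
\end{array}
\]
Suppose inductively that the matrix $\Gamma$ of the first $j$ queries has a positive definite limit. Write $\Gamma=\Xi\Xi^\top$ with $\Xi$ lower triangular, and put $\Psi_i:=\sum_l(\Xi^{-1})_{il}\Phi_l$. This combines only maps of the same kind. Let $\Pi_j$ be the orthogonal projection onto the sum of the ranges of $\Phi_1,\ldots,\Phi_j$.

Given the first $j-1$ answers, $(\Pi_j-\Pi_{j-1})\mathbf A$ is isotropic Gaussian on the range of $\Pi_j-\Pi_{j-1}$. All the maps $L_{il}$ with $i,l\leq j$ vanish on vectors orthogonal to the query vectors. On those vectors $\Psi_j$ is therefore an isometry onto a subspace of this range of bounded codimension. It follows that $(\Pi_j-\Pi_{j-1})\mathbf A=\Psi_jg_j+o(1)$, where $g_j\sim\mathcal N(0,I/p)$ is independent of the past. Put $\omega_i:=\sum_l\Xi_{il}g_l$ and $\omega_i':=\sum_{l\leq j}(\Xi^{-1})_{li}g_l$. Then $\Pi_j\mathbf A=\sum_{i\leq j}\Phi_i\omega_i'+o(1)$, and so
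\begin{equation}\label{answer}
\Phi_j^\top\mathbf A=\omega_j+\sum_{i\leq j}L_{ji}\omega_i'+o(1).
\end{equation}
By the law of large numbers, for $i,l$ of the same kind,
\begin{equation}\label{gram}
\ip{\omega_i}{\omega_l}=\nu\Gamma_{il}+o(1),\qquad\ip{\omega_i}{\omega_l'}=\nu\mathbf 1_{i=l}+o(1),
\end{equation}
where $\nu=\alpha$ for the first kind and $\nu=1$ for the second. These vectors are asymptotically orthogonal to $\varepsilon/\sqrt p$ and to $x^*$, respectively.

Let $h^t$ and $k^t$ be the vectors $\omega_j$ of the queries $\A(x^t,x^t)$ and $\A^*(u^t)x^t$. We claim that, up to $o(1)$,
\begin{equation}\label{ind}
u^t=\varepsilon/\sqrt p+\omega_1-\iota_th^t,\qquad\tilde x^{t+1}=\alpha m_tx^*+k^t .
\end{equation}
If these relations hold before the current query, then \eqref{answer}, \eqref{gram} and the table give
\begin{align*}
\A(x^t,x^t)&=h^t+\lambda_t\ip{x^t}{x^{t-1}}u^{t-1}+o(1),\\
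\A^*(u^t)x^t&=k^t+\alpha m_tx^*-\iota_t\alpha rx^t+\tfrac12\lambda_t\ip{u^t}{u^{t-1}}x^{t-1}+o(1).
\end{align*}
The correction terms of the recursion turn these into \eqref{ind}. To continue the induction, note that $x^{t+1}$ has a component of order one along a new vector $g_j$. So it stays away from the span of $x^*$ and the earlier iterates. Also $\|u^t\|^2\geq\alpha\Delta-o(1)$. Hence the limit of $\Gamma$ remains positive definite. The lemma follows from \eqref{gram} and \eqref{ind}.
\end{proof}

\begin{lemma}\label{lem:phase1}
For every $\epsilon>0$ there is $T_1$ such that w.h.p. $\cE(z^0)\leq U_{\mu_*}(r)+\epsilon$.
\end{lemma}
\begin{proof}
For $r=0$ this is the law of large numbers. Let $r>0$, so that $\theta:=(1+\Delta)/(2\alpha)<1$. By Lemma \ref{lem:se}, the scalars of the auxiliary iteration have deterministic limits as $p\to\infty$. We work with these limits, and put $q_t:=m_t^2/r$ and $Q_t:=\ip{x^t}{x^{t-1}}$.

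For $t<0$, Lemma \ref{lem:se} gives $1/q_{t+1}=1+\theta/q_t$. So as $t+T_0$ grows, $q_t\to1-\theta$ and $\alpha\lambda_t\to1$. Moreover $Q_{t+1}-r(1-\theta)-\theta Q_t\to0$, whence $Q_t\to r$. For large $T_0$ the last iterates up to $x^0$ are therefore close to each other. By the recursion, $x^0$ is an approximate eigenvector of $\A^*(\bar b)$ with eigenvalue $\alpha(1+\theta)$.

Given $b$, the compression of $\A^*(\bar b)$ to $(x^*)^\perp$ is a scaled GOE matrix, with norm $2\alpha\sqrt\theta+o(1)$. By interlacing, at most one eigenvalue of $\A^*(\bar b)$ exceeds this norm. Since $2\sqrt\theta<1+\theta$, the auxiliary state $(x^0,x^{-1},u^{-1},\lambda_0)$ approaches the initial state of Algorithm \ref{alg} as $T_0\to\infty$, up to an irrelevant sign of $x^0$ and $x^{-1}$.

For $t\geq0$, Lemma \ref{lem:se} gives
\[
\frac1{q_{t+1}}=1-\frac r\alpha+\frac{1+\Delta+r^2}{2\alpha}\cdot\frac1{q_t}.
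\]
By \eqref{fixed}, $1+\Delta+r^2=2\alpha-2(\alpha-r)\mu_*/r$. So this affine recursion is a contraction with fixed point $r/\mu_*$. In particular the norms $\|\tilde x^{t+1}\|\geq\alpha m_t$ are bounded below, uniformly in $T_0$. On the event \eqref{bounded}, any fixed number of steps is thus a Lipschitz function of the initial state near the auxiliary one. Letting $T_0\to\infty$, the same scalar recursions hold for Algorithm \ref{alg}.

As $t\to\infty$ we get $m_t^2\to\mu_*$, $\alpha\lambda_t\to1$ and
\[
Q_{t+1}-Q_t-\phi(Q_t)\to0,\qquad\phi(Q):=\mu_*+\frac{Qv_{\mu_*}(Q)}{2\alpha}-Q .
\]
By \eqref{fixed}, $\phi(r)=0$ and $\phi'(r)=r^2/\alpha-\mu_*/r\leq0$. The function $\phi$ is strictly convex on $[0,r]$. It is concave on $[-r,0]$, with end values $2\mu_*$ and $\mu_*$. So $\phi>0$ on $[-r,r)$. Since $|Q_t|\leq r$, this forces $Q_t\to r$. Finally,
\[
\cE(x^t)=\|u^t-\lambda_tQ_tu^{t-1}\|^2\ \to\ \alpha v_{\mu_*}(r)(1-r/\alpha)^2=U_{\mu_*}(r),
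\]
where first $p\to\infty$ and then $t\to\infty$.
\end{proof}

\subsubsection{Convergence analysis for Phase II}
The next lemma adapts the Hessian estimate of \cite[Section 7]{MS1} to a planted signal.

\begin{lemma}\label{lem:hess}
For every $\epsilon>0$, w.h.p. the following holds for all $x$ with $\|x\|^2\leq\rho_*$. The second smallest eigenvalue of $\frac12\nabla^2\cE(x)$ is at most $\Lambda(\|x\|^2,\cE(x))+\epsilon$.
\end{lemma}
\begin{proof}
Fix $x$ and condition on its residual vector. Put $s=\|x\|^2$ and $e=\cE(x)$. We have
\[\tfrac12\ip d{\nabla^2\cE(x)d}=2\ip{\A(x,x)-\bar b}{\A(d,d)}+4\|\A(x,d)\|^2.\]
On $\{x,x^*\}^\perp$, this form has matrix $H=\sqrt{2e/p}\,W+(2s/p)Z^\top Z$. Here $W$ is GOE with off-diagonal variance $1$, and $Z$ is an independent standard Gaussian matrix with $n$ rows. The spectral distribution of $H$ converges to the free convolution of a semicircle law and a Marchenko--Pastur law. Its left edge is continuous in $(s,e)$ and equals (see \cite{MS1})
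\[\sup_{m>0}\Big\{-\frac1m-2em+\frac{2\alpha s}{1+2sm}\Big\}=\Lambda(s,e).\]
Let $\psi(\lambda):=\min\{1,(\Lambda(s,e)+\epsilon/2-\lambda)\vee0\}$. Then $p^{-1}{\rm tr}\,\psi(H)$ has a positive limit, uniformly for $(s,e)$ in a compact set. On the set $\|Z\|\leq C\sqrt p$, it is $(C/p)$-Lipschitz in $(W,Z)$ by the Hoffman--Wielandt inequality. By Gaussian concentration for a Lipschitz extension, the probability that \eqref{bounded} holds and $H$ has fewer than two eigenvalues below $\Lambda+\epsilon/2$ is at most $e^{-p^2/C}$. Now use interlacing and a union bound over a fine net of the ball, of size $e^{O(p)}$. On the event \eqref{bounded}, the estimate extends from the net to the ball.
\end{proof}

\subsubsection{Convergence properties for Algorithm \ref{alg}}
\begin{theorem}[Attained loss]\label{thm:alg}
Under Setup \ref{setup}, for every $\epsilon>0$ there are $T_1,T_2$, depending only on $(\alpha,\Delta,\epsilon)$, such that w.h.p. $f(\bar x)\leq e_*/(4\alpha)+\epsilon$.
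\end{theorem}
\begin{proof}
Fix $\eta>0$. Put $U=U_{\mu_*}$, $s_k:=\|z^k\|^2=r+k\tau$ and $a_k:=\cE(z^k)-U(s_k)$. By Lemma \ref{lem:phase1} we may assume $a_0\leq\eta$. The least value of a quadratic form on the unit vectors of a hyperplane is at most its second smallest eigenvalue. So Taylor's formula and Lemma \ref{lem:hess} give
\[\cE(z^{k+1})\leq\cE(z^k)+\tau\big(\Lambda(s_k,\cE(z^k))+\eta\big)+C\tau^{3/2}.\]
Take $T_2$ large. Recall that $\Lambda$ is non-increasing in its second argument, and that $U'=\Lambda(s,U)$ on $[r,\rho_*]$ when $r<\rho_*$. If $a_k\geq0$, it follows that $a_{k+1}\leq a_k+2\eta\tau$. If $a_k<0$, then $a_{k+1}\leq C\tau\leq\eta$. Hence $a_{T_2}\leq(1+2\rho_*)\eta$. Since $U(\rho_*)=e_*$ and $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{Oracle Analysis}\label{sec:oracle}
\subsection{Analysis above the threshold}
\begin{theorem}[Oracle property]\label{thm:oracle}
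Assume Setup \ref{setup} with $\alpha\geq\alpha_0$ and any $\Delta>0$. For every $\epsilon>0$ there are $T_1,T_2$, independent of $p$, such that w.h.p. the output of Algorithm \ref{alg} satisfies
\[
f(\bar x)\leq f(\hat x)+\epsilon\qquad\text{and}\qquad\Big|\min_\pm\|\bar x\pm x^*\|-\min_\pm\|\hat x\pm x^*\|\Big|\leq\epsilon .
\]
\end{theorem}
\begin{proof}
By Theorems \ref{thm:lse} and \ref{thm:alg}, for any $\eta>0$ we can arrange that w.h.p. $f(\bar x)\leq f(\hat x)+\eta$. For small $\eta$, Theorem \ref{thm:lse} places the squared norms and squared overlaps of both points as close to $(\rho_*,\mu_*)$ as we wish.
\end{proof}
The theorem compares losses and errors. It does not assert that $\bar x$ is close to $\pm\hat x$.

\subsection{Analysis below the threshold}
We call a sequence of estimators $\tilde x$ \emph{stable} if, for some constant $L$, it agrees w.h.p. with an $(L/\sqrt p)$-Lipschitz function of the standard Gaussian vector $(B_1,\ldots,B_n,\varepsilon/\sqrt\Delta)$. The function may depend on $x^*$. For example, take any fixed number of gradient steps on $f$ with fixed step sizes, from any bounded deterministic point, including $x^*$ itself. This estimator is stable, by \eqref{bounded} and Kirszbraun's extension theorem. We do not claim that Algorithm \ref{alg} is stable.

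We need the Lipschitz hardness theorem of Montanari and Subag, stated in \cite{MS1} and proved in \cite{MS2}. We give the special case that we use.

\begin{lemma}[\cite{MS1,MS2}]\label{lem:ms}
Fix $0\leq\mu<\rho$ and $L$, and write $v_\mu(\mu+(\rho-\mu)t)=\sum_{k=0}^2\xi_kt^k$. Let $F_i(z)=\sum_k\sqrt{\xi_k}\,\ip{G_i^{(k)}}{z^{\otimes k}}$ for $i\in[n]$, where the coefficients $G$ are independent standard Gaussians and $n/N\to\alpha$. Every sequence of $(L/\sqrt N)$-Lipschitz maps $G\mapsto z(G)$ into the unit sphere of $\R^N$ satisfies
\[\frac1N\sum_{i=1}^nF_i(z(G))^2\geq U_\mu(\rho)-o(1).\]
\end{lemma}
In the notation of \cite[equations (17)--(24)]{MS1}, the bound is $2\alpha u_{\rm alg}(\alpha,\xi)$. Under the substitutions $s=\mu+(\rho-\mu)t$ and $m=c/(2(\rho-\mu))$, their $q_{\rm RS}$ becomes $s_\mu$, and their equations (19) and (23) become the two parts of \eqref{U}.

\begin{theorem}[Failure below the threshold]\label{thm:hard}
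Assume Setup \ref{setup}.
\begin{itemize}
\item[i)] Every stable estimator satisfies $f(\tilde x)\geq e_*/(4\alpha)-o(1)$.
\item[ii)] If $\alpha<\alpha_0$ and $\Delta>\Delta_1$, there is $\eta=\eta(\alpha,\Delta)>0$ such that w.h.p. $f(\hat x)\leq e_*/(4\alpha)-2\eta$. Hence every stable estimator satisfies $f(\tilde x)\geq f(\hat x)+\eta$ w.h.p.
\end{itemize}
\end{theorem}
\begin{proof}
i) We may take $\tilde x$ to be Lipschitz everywhere. By Gaussian concentration, $\|\tilde x\|$ and $\ip{\tilde x}{x^*}$ are within $o(1)$ of deterministic numbers. It suffices to argue along subsequences. If $\|\tilde x\|\to\infty$, use Lemma \ref{lem:slice}. Otherwise, after a change of sign, $\|\tilde x\|^2\to\rho$ and $\ip{\tilde x}{x^*}\to\sqrt\mu$. If $\mu=\rho$, then $\cE(\tilde x)\to\alpha v_\mu(\mu)=U_\mu(\rho)$.

Let $\mu<\rho$. Choose a unit vector $\omega$ orthogonal to $x^*$ and $\E\tilde x$, so that $\ip{\tilde x}\omega\to0$. Let $\Pi$ project onto $\{x^*,\omega\}^\perp$, and for $\epsilon>0$ put
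\[z:=\frac{\Pi\tilde x+\epsilon\omega}{\|\Pi\tilde x+\epsilon\omega\|}.\]
This is an $(L/(\epsilon\sqrt p))$-Lipschitz map into the unit sphere of $(x^*)^\perp$. The point $\tilde x$ is within $O(\epsilon)+o(1)$ of $\sqrt\mu\,x^*+\sqrt{\rho-\mu}\,z$. On the slice, the residuals are polynomials in $z$ of the form in Lemma \ref{lem:ms}. Their coefficients $G$ are orthonormal linear functionals of the underlying Gaussian vector. Condition on the complementary functionals. The lemma holds for every sequence of Lipschitz maps, so it holds uniformly in this conditioning. With \eqref{bounded} it gives $\cE(\tilde x)\geq U_\mu(\rho)-O(\epsilon)-o(1)$. Let $\epsilon\downarrow0$. In both cases Lemma \ref{lem:lower} gives $U_\mu(\rho)\geq e_*$, which proves i).

ii) By Lemma \ref{lem:slice}, $\cE(\hat x)\leq\OPT(\rho_*,\mu_*)+o(1)$. By Lemma \ref{lem:gap}, $\OPT(\rho_*,\mu_*)<e_*$. The last assertion follows from i).
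\end{proof}

\section{Conclusion}
For Gaussian quadratic measurements with $n/p\to\alpha>1$, the number $\alpha_0=11.925\ldots$ separates two behaviors of least squares. From $\alpha_0$ on, a polynomial-time method matches the loss and the error of the global minimizer at every fixed noise level. Below $\alpha_0$, every stable estimator misses the minimal loss by a constant once $\Delta>\Delta_1$. The threshold is the point at which the explicit function $\chi^\rho$ stops being concave.

Three questions remain open here. For $\alpha<\alpha_0$ and $\Delta\leq\Delta_1$, our method attains $e_*$ and no stable estimator does better, but we have not decided when $e_*$ is the global minimum. We have not treated the sub-Gaussian measurements allowed in \cite{FSYZ}. Finally, we do not know whether some polynomial-time method that is not stable can close the gap in Theorem \ref{thm:hard}.

\end{document}
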